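# THE ALGEBRAIC COST OF YAKUBOVICH'S S-LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Slater's condition, the s-Lemma certifies an implication \(q\ge0\Rightarrow f\ge0\) between quadratic functions of \(n\) variables by a single multiplier. Hauser's geometric proof involves only quadratic equations. We show that the multiplier can nevertheless be forced to have degree \(\lceil n/2\rceil\) over the data, and that this bound is exact. Our main theorem determines, for each \(n\), all ordered fields over which the s-Lemma is true. For real data and \(n\ge3\), it follows that a multiplier or a violating point can be found in a number of steps depending only on \(n\), each solving an equation of degree at most \(\lceil n/2\rceil\). Unless \(n\) is 7 or 8, no lower degree suffices. Over \(\mathbb Q\) the s-Lemma fails for \(n\ge3\), but it becomes true if the multiplier may be a quotient of two nonnegative quadratic functions.

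**Key words.** s-Lemma, ordered fields, algebraic degree, exact certificates.

## 1. Introduction

The s-Lemma is the basic certificate for an implication between two quadratic inequalities. Let \(f,q\) be polynomials of degree at most two in \(n\) variables. We call the pair \((f,q)\) *regular* if \(q(\bar x)>0\) for some \(\bar x\). A point \(x\) is *violating* if \(q(x)\ge0>f(x)\), and \(f\) is *copositive* with \(q\) if there is no such point. A *multiplier* is a number \(\xi\ge0\) such that \(f-\xi q\ge0\) everywhere.

**Theorem 1.1** (s-Lemma, [18]). *Over \(\mathbb R\), every regular pair has either a violating point or a multiplier.*

Proofs have been based on the convexity theorem of Dines [3] and on rank-one decompositions [15], among other ideas; see the survey of Pólik-Terlaky [13]. Hauser [5] reduced the argument to two planar steps. One first intersects rays with a parabola, and then closes and dualizes a cone. The first step needs only square roots, and the second uses the completeness of \(\mathbb R\). In this paper we determine exactly how far the second step can be made algebraic.

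Some irrationality is unavoidable. For
\[
f=3+2x+3x^2+2y^2+4yz-2z^2,\qquad q=1-x^2-y^2-z^2, \tag{1.1}
\]
the matrix of \(f-\xi q\) has two blocks, with determinants \(8-\xi^2\) and \(\xi^2-8\), and the only multiplier is \(2\sqrt2\).

Let \(F\) be an ordered field and \(R\) its real closure. A polynomial over \(F\) is *real-rooted* if all its roots lie in \(R\), and it *splits* if they all lie in \(F\). An element of \(R\) is *totally real* if its minimal polynomial is real-rooted.

**Theorem 1.2.** *A regular pair over \(F\) without violating points in \(R^n\) has a multiplier in \(R\) of degree at most \(\lceil n/2\rceil\) over \(F\). For \(F=\mathbb Q\), an irrational number is the only multiplier of some regular pair in \(n\) variables if and only if it is positive, totally real and of degree at most \(\lceil n/2\rceil\).*

We say that the s-Lemma *holds over \(F\)* if Theorem 1.1 is true with coefficients, points and multipliers all taken in \(F\). Our main result is the following.

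**Theorem 1.3.** *The s-Lemma in \(n\) variables holds over an ordered field \(F\) if and only if*

*i) between any two distinct positive elements of \(F\) there is a square, and*

*ii) every real-rooted polynomial over \(F\) of degree at most \(\lceil n/2\rceil\) splits.*

For \(n\le2\) condition ii) is empty, and for \(n\ge3\) it implies i). The difficult case is that of non-archimedean fields. There a whole interval of multipliers, or a whole open set of violating points, can exist over \(R\) and contain no point over \(F\). This case is also the one that gives uniform results for real data.

A *construction of degree \(d\)* is a finite sequence of instructions starting from \(0\), \(1\) and the coefficients of \(f,q\). Each instruction either performs an arithmetic operation on earlier results, or selects the \(j\)-th smallest root of a real-rooted monic polynomial of degree at most \(d\) whose coefficients are earlier results. An impossible instruction returns \(0\). The construction has designated outputs \((x,\xi)\), and it *settles* the pair if \(x\) is violating or \(\xi\) is a multiplier. Whether it does so can be checked by arithmetic and comparisons.

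**Theorem 1.4.** *Let \(d\ge2\). If \(n\le2d\), or if \(d=3\) and \(n\le8\), there is a finite list of constructions of degree \(d\) such that every regular real pair in \(n\) variables is settled by one of them. In all other cases there is a regular rational pair, with \(\{q\ge0\}\) an ellipsoid, whose only multiplier cannot be reached from \(\mathbb Q\) by solving finitely many equations of degree at most \(d\), real-rooted or not.*

Thus boundedly many ruler-and-compass steps suffice in four variables, although the determinant of the associated matrix pencil is in general a quintic. In five variables no number of such steps suffices. We do not estimate the size of the lists.

Finally, irrational numbers can be avoided if the multiplier is allowed to vary.

**Theorem 1.5.** *Let \((f,q)\) be a regular pair over a subfield \(F\) of \(\mathbb R\). Then \(f\) is copositive with \(q\) if and only if*
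\[
\sigma f-\tau q=\sum_j c_jg_j^2
\]
*for some \(c_j\ge0\) in \(F\) and some \(\sigma,\tau,g_j\in F[x]\) of degree at most two, with \(\sigma,\tau\ge0\) and \(\sigma\not\equiv0\). For \(F=\mathbb Q\) and \(n\ge4\), the factor \(\sigma\) cannot always be omitted, even if \(\tau\) and the \(g_j\) have arbitrary degree.*

It is folklore that a rational linear matrix inequality can have \(\sqrt2\) as its only solution, and (1.1) is a variant of that example. The minimizer of a generic quadratic program with one active quadratic constraint has degree \(2n\) [10], and trust-region problems can be solved through a generalized eigenproblem of order \(2n\) [1]. By Theorem 1.4, certificates need only about a quarter of this degree.

The closest precedent for Theorem 1.3 is the description of the fields over which symmetric matrices can be diagonalized, due to Waterhouse [17] and Mornhinweg-Shapiro-Valente [9]. Quadratic programs with linear constraints over ordered fields are treated by Plutenko [12]. Sums of squares need not descend from \(\mathbb R\) to \(\mathbb Q\) (Scheiderer [14]), but they do descend from totally real number fields (Hillar [6]), in contrast to our multipliers. To our knowledge Theorems 1.2–1.5 are new.

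We use the following notation. A quadratic form \(A\) is identified with its symmetric matrix, and \(A(z,w)\) is the associated bilinear form. For two forms \(A,B\) on \(F^N\) we put
\[
M_s:=A-sB,\qquad J(A,B):=\{s\in R: M_s\succeq0\}.
\]
The set \(J(A,B)\) is closed and convex. It does not change on passing to the quotient by the *radical* \(\ker A\cap\ker B\). Diagonalization shows that a form which is nonnegative over an ordered field remains so over every ordered extension. An ordered field is *Euclidean* if its positive elements are squares. We use elementary calculus for polynomials over real closed fields, and Tarski's transfer principle, as in [2].

## 2. Isolated Multipliers and a Rational s-Lemma

Given a pair \((f,q)\), let \(A,B\) be the forms in \(N=n+1\) variables that take the values \(f(x),q(x)\) at the vector \((x,1)\). By continuity, \(\xi\ge0\) is a multiplier exactly when \(M_\xi\succeq0\).

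**Lemma 2.1.** *Let \((f,q)\) be regular. If \(B(z)\ge0>A(z)\) for some \(z\in F^N\), then \(q(x)>0>f(x)\) for some \(x\in F^n\).*

**Proof.** Put \(\bar z=(\bar x,1)\) and choose a small \(\varepsilon\ne0\) with \(\varepsilon B(z,\bar z)\ge0\). The vector \(z+\varepsilon\bar z\) satisfies \(B>0>A\) and has nonzero last coordinate. Divide by that coordinate. □

The next lemma combines Galois conjugation with the classical argument that a semidefinite pencil has real spectrum; compare [7].

**Lemma 2.2.** *Let \(A,B\) be forms on \(F^N\) with trivial radical, and let \(J(A,B)=\{\theta\}\) with \(\theta\notin F\). Then the conjugates \(\theta_1=\theta,\dots,\theta_d\) of \(\theta\) lie in \(R\). The spaces \(Z_i=\ker M_{\theta_i}\) are pairwise \(B\)-orthogonal, \(B\) is nondegenerate on each of them, and \(2d\le N\).*

**Proof.** We have \(Z_1\ne0\), since otherwise \(M_\theta\succ0\) and \(J(A,B)\) would have interior. By conjugation, neither \(\dim Z_i\) nor the rank of \(B\) on \(Z_i\) depends on \(i\).

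Let \(i\ge2\) and \(0\ne z\in Z_i\), working over \(R(\sqrt{-1})\). As the radical is trivial, \(M_\theta z=(\theta_i-\theta)Bz\ne0\). Hence
\[
0<z^*M_\theta z=(\theta_i-\theta)\,z^*Bz .
\]
It follows that \(\theta_i\in R\) and that \(B\) is definite on \(Z_i\). So \(B\) is also nondegenerate on \(Z_1\).

Let \(Y\) be the \(B\)-orthogonal complement of \(Z_1\). The splitting \(R^N=Z_1\oplus Y\) is orthogonal for every \(M_s\). On \(Y\) we have \(M_\theta\succ0\), and on \(Z_1\) we have \(M_s=(\theta-s)B\). If \(\dim Z_1=1\), then \(M_s\succ0\) for \(s\) slightly to one side of \(\theta\), a contradiction. Thus \(\dim Z_i\ge2\) for all \(i\).

Finally, \(\theta_iB(z,w)=A(z,w)=\theta_jB(z,w)\) for \(z\in Z_i\), \(w\in Z_j\). The \(Z_i\) are therefore pairwise orthogonal. Being nondegenerate, they are independent, and \(2d\le N\). □

Our examples use the description of pairs of forms by traces, for which see [16].

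**Lemma 2.3.** *Let \(\theta>0\) be totally real of degree \(d\) over \(F\). Suppose that \(a<\theta<b\), where \(a,b\in F\) and \([a,b]\) contains no other conjugate of \(\theta\). Then for every \(n\ge2d-1\) there is a regular pair over \(F\) in \(n\) variables whose only multiplier in \(R\) is \(\theta\). If \(\theta\) is the largest of its conjugates, \(q\) can be taken strictly concave.*

**Proof.** On \(F(\theta)^2\cong F^{2d}\), with coordinates \(u,v\in F(\theta)\), define
\[
B=\operatorname{Tr}\big((\theta-a)u^2+(\theta-b)v^2\big),\qquad
A=\operatorname{Tr}\big(\theta(\theta-a)u^2+\theta(\theta-b)v^2\big).
\]
Over \(R\) the conjugates \(u_i,v_i\) of \(u,v\) are independent linear coordinates, and
\[
M_s=\sum_{i=1}^d(\theta_i-s)\big((\theta_i-a)u_i^2+(\theta_i-b)v_i^2\big).
\]
The summand with \(\theta_i=\theta\) is indefinite unless \(s=\theta\). At \(s=\theta\) all other summands are positive definite. Hence \(J(A,B)=\{\theta\}\).

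Diagonalize \(B\) over \(F\), and set equal to \(1\) a coordinate whose coefficient is positive. This gives a regular pair in \(2d-1\) variables. If \(\theta\) is the largest conjugate, \(B\) has only one positive coefficient, so \(q\) is strictly concave. To add variables, subtract their squares from \(q\). □

**Proof of Theorem 1.2.** By Theorem 1.1 and transfer, there is a multiplier in \(R\). We may assume that none lies in \(F\) and that the radical is trivial. Every element of \(R\) is bounded by one of \(F\), so \(J:=J(A,B)=[\xi_1,\xi_2]\) with \(\xi_1>0\). If \(\xi_1=\xi_2\), Lemma 2.2 bounds the degree by \(\lfloor N/2\rfloor\le\lceil n/2\rceil\).

Let \(\xi_1<\xi_2\). The kernels of \(M_{\xi_1}\) and \(M_{\xi_2}\) meet trivially, so \(M_s\succ0\) in the interior of \(J\). Thus \(D(t)=\det M_t\) is a nonzero polynomial vanishing at \(\xi_1\) and \(\xi_2\). Choose an element of \(J\) of least degree \(e\), with minimal polynomial \(p\). No nonzero polynomial over \(F\) of degree less than \(e\) has a zero in \(J\). In particular \(p\) is strictly monotone on \(J\), and \(p(\xi_1)p(\xi_2)\le0\).

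Suppose that \(2e>N\). Then \(D=gp+h\) with \(g,h\) of degree less than \(e\), and
\[
h(\xi_1)h(\xi_2)=g(\xi_1)g(\xi_2)\,p(\xi_1)p(\xi_2)\le0 .
\]
Hence \(h=0\) and \(g\ne0\). But then \(p\) vanishes at both endpoints, contradicting monotonicity. This proves the first assertion. The second follows from Lemmas 2.2 and 2.3, since \(\mathbb Q\) is dense in \(\mathbb R\). □

A strictly feasible Gram matrix can be rounded to a rational one, as in Peyrl-Parrilo [11]. For Theorem 1.5 the task is to find a subspace, defined over \(F\), on which strict feasibility holds.

**Proof of Theorem 1.5.** The stated identity gives \(f\ge0\) on \(\{q>0\}\) by continuity, which suffices by Lemma 2.1.

Conversely, let \(f\) be copositive with \(q\). By Lemma 2.1 and density, it does not matter whether this is read over \(F\) or over \(\mathbb R\). If some multiplier lies in \(F\), take \(\sigma=1\). Otherwise \(J(A,B)=\{\theta\}\) with \(0<\theta\notin F\), and we may again factor out the radical. Lemma 2.2 gives
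\[
\mathbb R^N=Z_1\oplus Y,\qquad Y=Z_2\oplus\dots\oplus Z_d\oplus W,
\]
where \(W\) is the \(B\)-orthogonal complement of \(\sum Z_i\). All summands are orthogonal for both forms, and \(M:=M_\theta\) is positive definite on \(Y\).

Let \(\mathcal Q\) be the space of quadratic forms whose restriction to each \(Z_i\) is a multiple of \(B|_{Z_i}\). Galois conjugation permutes these conditions, so \(\mathcal Q\) has a basis \(h_1,\dots,h_m\) over \(F\). Consider the equation
\[
\sigma A-\tau B=\sum_{j,k}G_{jk}h_jh_k \tag{2.1}
\]
in unknown quadratic forms \(\sigma,\tau\) and a symmetric matrix \(G\). It is a linear system over \(F\), so its solutions over \(F\) are dense among its real solutions. It therefore suffices to find a real solution with \(\sigma,\tau,G\) all positive definite. We can then approximate it over \(F\), diagonalize \(G\) and dehomogenize.

Write vectors as \(z+y\) with \(z\in Z_1\), \(y\in Y\), and set
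\[
\sigma=\lambda\|z\|^2+M(y),\qquad \tau=\theta\sigma-B(z).
\]
Both forms are positive definite for large \(\lambda\), and
\[
\sigma A-\tau B=B(z)^2+\big(\lambda\|z\|^2M(y)+B(z)B(y)\big)+M(y)^2 .
\]
The space \(\mathcal Q\) is the direct sum of \(\mathbb R\,B(z)\), the forms bilinear in \(z\) and \(y\), and the space \(\mathcal Q_Y\) of its members that depend only on \(y\). We show that the three terms have positive definite Gram matrices on these three summands.

This is clear for the first term. The second has Gram matrix \(\lambda I\otimes M|_Y+B|_{Z_1}\otimes B|_Y\), which is positive definite for large \(\lambda\). For the third, choose \(M\)-orthonormal coordinates in each summand of \(Y\). Then \(M(y)^2\) expands into a positive combination of the squares of

- the forms \(M|_{Z_i}=(\theta_i-\theta)B|_{Z_i}\) for \(i\ge2\),
- all products of two coordinates from different summands of \(Y\),
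- all quadratic monomials on \(W\).

These forms are a basis of \(\mathcal Q_Y\), so (2.1) has the required solution.

For the last assertion, take as \(f,q\) the homogenizations of (1.1), viewed as functions of \(n\ge4\) variables. If a polynomial \(\tau\) satisfies \(f-\tau q\ge0\), the terms of lowest order give \(f-\tau(0)q\ge0\). Hence \(\tau(0)=2\sqrt2\), and \(\tau\) is not rational. □

## 3. A Farkas Type Theorem without Completeness

A *gap* of \(F\) is a partition into nonempty sets \(L<U\) such that \(L\) has no largest element and \(U\) no smallest. A *bracket* is an interval \([a,b]\) with \(a\in L\), \(b\in U\). The intersection of two brackets is a bracket, and so is one of the two halves of a bracket. Each element of \(F\) is missed by some bracket.

A statement holds *near the gap* if it holds for all \(r\in F\) in some bracket. An element \(\alpha\in R\) *lies in the gap* if \(L<\alpha<U\).

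**Definition 3.1.** A gap *supports* the forms \(A,B\) if, for each vector \(z\) over \(F\), we have \(M_r(z)\ge0\) near the gap. The bracket may depend on \(z\).

The following lemma is the parabola argument of [5], in algebraic form.

**Lemma 3.2.** *Let \(F\) be Euclidean, and let \(A,B\) be forms on an \(F\)-vector space such that \(B\) takes a positive value and \(B(z)\ge0\) implies \(A(z)\ge0\). Suppose that no \(\xi\ge0\) in \(F\) has \(M_\xi\succeq0\). Then some gap supports \(A,B\), and no \(r\in F\) has \(M_r\succeq0\).*

**Proof.** Put \(\rho=A/B\). Below, \(x\) and \(y\) denote vectors with \(B(x)>0>B(y)\). The quadratic \(B(x+sy)\) has roots \(s_1<0<s_2\) in \(F\). The function \(M_{\rho(y)}(x+sy)\) is affine in \(s\) and nonnegative at \(s_1,s_2\), hence also at \(0\). Thus \(\rho(y)\le\rho(x)\), and also \(0\le\rho(x)\). The sets
\[
L=\{r: r<0\text{ or }r<\rho(y)\text{ for some }y\},\qquad
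U=\{r: r>\rho(x)\text{ for some }x\}
\]
are therefore disjoint. Every \(r\ge0\) has \(M_r(z)<0\) for some \(z\), and after a small perturbation \(B(z)\ne0\). So \(L\cup U=F\), and \((L,U)\) is a gap.

Since \(\rho(x)\notin L\), we have \(\rho(x)\in U\), and so \(M_r(x)\ge0\) near the gap. Likewise \(\rho(y)\in L\) and \(M_r(y)\ge0\) near the gap. If \(B(z)=0\), then \(M_r(z)=A(z)\ge0\). Thus the gap supports \(A,B\).

Finally \(0\notin U\), so some \(\rho(y)\) is positive. For this \(y\) we have \(M_r(y)<0\) whenever \(r<0\). □

Over \(\mathbb R\) there are no gaps, and Theorem 1.1 follows. In general we must make the brackets in Definition 3.1 uniform in \(z\), at least on one side of the gap. We may use any invertible affine substitution for \(r\), since this only changes the basis \(A,B\) of the pencil.

Call a gap *centred* if it is invariant under \(r\mapsto c+2(r-c)\) for some \(c\in F\).

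**Lemma 3.3.** *Let \(F\) be Euclidean, and let \(A,B\) be forms on \(F^N\) whose only common zero is \(0\). If a centred gap supports \(A,B\), then \(M_r\succ0\) near the gap.*

**Proof.** We may assume that \(c=0\in L\). Write \(g=o(h)\) if, for each positive integer \(m\), we have \(m|g|\le|h|\) near the gap. As the gap is invariant under doubling, \(u=o(r)\) for \(0\le u\in L\), and \(r=o(u)\) for \(u\in U\). Each \(z\ne0\) is therefore of one of two types:

- type \(A\), where \(M_r(z)=A(z)(1+o(1))\) and \(A(z)>0\);
- type \(B\), where \(M_r(z)=-rB(z)(1+o(1))\) and \(B(z)<0\).

Choose \(z_1\ne0\), pass to its orthogonal complement for the form that names its type, and repeat. This produces a basis \(z_1,\dots,z_N\). We claim that for \(x=z_i\), \(y=z_j\), \(i<j\),
\[
M_r(x,y)^2=o\big(M_r(x)M_r(y)\big). \tag{3.1}
\]
The lemma then follows by diagonal dominance.

The substitution \((A,B,r)\mapsto(-B,-A,1/r)\) divides \(M_r\) by \(r\), gives another gap centred at \(0\), and exchanges the types. So we may assume that \(x\) has type \(A\), and hence \(A(x,y)=0\). If \(B(x,y)=0\) there is nothing to prove. Otherwise rescale so that \(A(x)=B(x,y)=1\). Then (3.1) says that \(r^2=o(M_r(y))\).

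For each fixed \(\lambda\in F\) we have, near the gap,
\[
0\le M_r(y+\lambda x)\le M_r(y)-2\lambda r+2\lambda^2 .
\]
If \(y\) has type \(A\), take \(\lambda=\sqrt{A(y)}\), so that \(M_r(y)\le2\lambda^2\). If \(y\) has type \(B\), take \(\lambda=-2B(y)\), so that \(M_r(y)\le\lambda r\). In both cases \(r\le2\lambda\) near the gap. Hence \(\lambda\in U\) and \(r=o(\lambda)\). Since \(M_r(y)\) is asymptotic to \(\lambda^2\) or to \(\lambda r/2\) respectively, (3.1) follows. □

For the other gaps we use Newton's method. The conclusion is an order-theoretic relative of the approximation theorem of Kuhlmann [8].

**Lemma 3.4.** *Suppose that a gap is not centred and that some element of \(R\) lies in it. Then:*

*a) every \(c\in F\) has distance at least \(b-a\) from some bracket \([a,b]\);*

*b) after an affine substitution, \([0,1]\) is a bracket and the set \(\Delta\) of lengths of brackets is closed under multiplication.*

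**Proof.** a) By symmetry let \(c\in L\). As the gap is not centred at \(c\), there is \(a\in L\) with \(b=c+2(a-c)\in U\), and \([a,b]\) is as required. By bisection we can also make the length at most half the distance.

b) Choose \(\alpha\) in the gap of least degree \(e\), with minimal polynomial \(p\). Then \(e\ge2\). Call a polynomial \(g\) *steady* on a bracket if \(0<\max|g|\le2\min|g|\) there, the extrema being taken over \(R\). We show by induction on the degree that every nonzero \(g\in F[t]\) of degree less than \(e\) is steady on some bracket.

This is clear for constants. Otherwise choose a bracket \([a,b]\) on which \(g\) has no zero and \(g'\) is steady, and put \(\mu=\min|g'|\). Since \(|g|\) is monotone there, \(|g(s)|\ge\mu\operatorname{dist}(s,\{a,b\})\). By a), there is a smaller bracket whose length \(\ell\) is at most half its distance from \(\{a,b\}\). On it \(g\) varies by at most \(2\mu\ell\le\min|g|\), so \(g\) is steady.

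Now take a bracket on which \(p'\) and \(p''\) are steady, and normalize it to \([0,1]\). Then
\[
\max|p''|\le2\min|p''|\le2|p'(1)-p'(0)|\le2\min|p'| .
\]
By Taylor's formula, for \(r\in F\cap[0,1]\) the point \(r^+=r-p(r)/p'(r)\in F\) satisfies \(|r^+-\alpha|\le|r-\alpha|^2\).

Given \(\varepsilon\in\Delta\), choose such an \(r\) with \(|r-\alpha|\le\varepsilon\). Then \([r^+-\varepsilon^2,r^++\varepsilon^2]\) is a bracket, and bisection gives \(\varepsilon^2\in\Delta\). As \(\Delta\) is closed upwards, it is closed under products. □

The next theorem replaces the use of completeness in Section 3 of [5].

**Theorem 3.5.** *Let \(F\) be a Euclidean field over which all real-rooted polynomials of degree at most \(N/2\) split. If a gap supports two forms \(A,B\) on \(F^N\), then \(M_r\succeq0\) for some \(r\in F\).*

**Proof.** Suppose first that \(A(z)=B(z)=0\), so that
\[
M_r(w+\lambda z)=M_r(w)+2\lambda M_r(z,w).
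\]
If the affine function \(r\mapsto M_r(z,w)\) is not identically zero, it has no zero on some bracket. A suitable \(\lambda\) then makes the right side negative on that whole bracket, which is impossible. Thus \(z\) lies in the radical. Passing to the quotient, we may assume that \(0\) is the only common zero. By Lemma 3.3 we may also assume that the gap is not centred. We distinguish two cases.

*Case 1: no element of \(R\) lies in the gap.* Then every polynomial over \(F\) has constant sign on some bracket. Choose polynomial vectors \(z_1(t),\dots,z_N(t)\) forming an orthogonal basis for \(M_t\) over \(F(t)\). Take a bracket on which their determinant and all the polynomials \(M_t(z_i(t))\) and \(B(z_i(t))\) have constant sign.

Suppose that \(M_t(z_i(t))<0\) there. Let \(r\) be the left endpoint if \(B(z_i(t))\ge0\) on the bracket, and the right endpoint otherwise. Then
\[
M_s(z_i(r))=M_r(z_i(r))-(s-r)B(z_i(r))<0
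\]
for all \(s\) in the bracket, a contradiction. So \(M_r\succeq0\) throughout the bracket.

*Case 2: some \(\alpha\in R\) lies in the gap.* Normalize as in Lemma 3.4. Since \(\Delta\) is closed under halving and multiplication,
\[
\mathcal O_R=\{s\in R: |s|\le1/\varepsilon\text{ for some }\varepsilon\in\Delta\}
\]
is a convex subring of \(R\). Its maximal ideal consists of the \(s\) with \(|s|<\varepsilon\) for all \(\varepsilon\in\Delta\). Let \(\mathcal O=\mathcal O_R\cap F\), with maximal ideal \(\mathfrak m\) and ordered residue field \(k\). Bars will denote residues.

The residue field of a convex subring of a real closed field is real closed, and algebraic extensions of valued fields give algebraic extensions of residue fields [4]. So the residue field of \(\mathcal O_R\) is the real closure of \(k\). By Lemma 3.4 a), \(\bar\alpha\notin k\). By the definition of \(\Delta\), \(\bar\alpha\) is a limit of elements of \(k\) from both sides. In particular \(k\) is dense in \(k[\bar\alpha]=k(\bar\alpha)\).

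We next reduce the forms. Put
\[
\Lambda=\{z\in F^N: A(z),B(z)\in\mathcal O\}.
\]
For \(z,w\in\Lambda\), choose a bracket \([a,b]\subseteq[0,1]\) on which \(M_r(z\pm w)\ge0\). There \(2|M_r(z,w)|\le M_r(z)+M_r(w)\), so \(M_a(z,w)\) and \(M_b(z,w)\) lie in \(\mathcal O\). Since \(b-a\) is a unit, \(A(z,w)\) and \(B(z,w)\) lie in \(\mathcal O\). Hence \(\Lambda\) is an \(\mathcal O\)-module.

As \(F\) is Euclidean, each \(z\ne0\) can be written as
\[
z=\lambda z',\qquad \lambda^2=\max(|A(z)|,|B(z)|),\qquad \max(|A(z')|,|B(z')|)=1. \tag{3.2}
\]
If \(C\in\{A,B\}\) has \(C(z')=\pm1\), then \(\Lambda\) is the direct sum of \(\mathcal Oz'\) and \(\{w\in\Lambda: C(z',w)=0\}\). By induction on the dimension, \(\Lambda\) is free and spans \(F^N\). We thus obtain forms \(\bar A,\bar B\) on \(\Lambda/\mathfrak m\Lambda\cong k^N\). Their only common zero is \(0\), because \(A(z),B(z)\in\mathfrak m\) implies \(z\in\mathfrak m\Lambda\) by (3.2).

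The form \(\bar A-\bar\alpha\bar B\) is nonnegative on \(k^N\), hence on \(k(\bar\alpha)^N\) by density. Thus \(\bar\alpha\in\bar J:=J(\bar A,\bar B)\).

Suppose that \(\bar J=\{\bar\alpha\}\). By Lemma 2.2 over \(k\), the minimal polynomial of \(\bar\alpha\) is real-rooted of some degree \(e\le N/2\). Its roots are simple, so it takes alternating signs at \(e+1\) increasing points. Lift these points to \(\mathcal O_R\), and lift the polynomial to a monic \(P\in\mathcal O[t]\) of degree \(e\). Then \(P\) has \(e\) roots in \(\mathcal O_R\), and by hypothesis they lie in \(F\). Reducing them gives \(\bar\alpha\in k\), a contradiction.

Therefore \(\bar J\) is a nondegenerate interval containing \(\bar\alpha\), and its interior contains \(\bar r\) for some \(r\in\mathcal O\). For \(0\ne z\in k^N\), the affine function \(\bar A(z)-s\bar B(z)\) is nonnegative on \(\bar J\) and not identically zero. It is thus positive at \(\bar r\). So the leading principal minors of \(M_r\), in a basis of \(\Lambda\), have positive residues, and \(M_r\succ0\). □

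## 4. The s-Lemma over Ordered Fields

We can now assemble the main results.

**Proof of Theorem 1.3.** Suppose that i) fails. Then some interval \([a,b]\) with \(0<a<b\) contains no square, so \(f=x_1^2-b\) is copositive with \(q=x_1^2-a\) on \(F^n\). A multiplier would satisfy both \(\xi\le1\) and \(\xi a\ge b\), which is impossible.

Suppose that ii) fails, and let \(p\) be a real-rooted polynomial of least degree \(d\) that does not split. Then \(p\) is irreducible, \(d\ge2\) and \(2d-1\le n\). After a translation its largest root \(\theta\) is positive. The derivative \(p'\) is real-rooted, so it splits. Its largest root \(a\in F\) separates \(\theta\) from the other roots of \(p\). Lemma 2.3, with any \(b>\theta\) in \(F\), gives a regular pair whose only multiplier is \(\theta\). This pair has neither a violating point nor a multiplier over \(F\).

Conversely, assume i) and ii), and let \((f,q)\) be a regular pair without violating points. If \(F\) is Euclidean, Lemmas 2.1 and 3.2 and Theorem 3.5 give a multiplier in \(F\). This covers \(n\ge3\), where ii) applies to \(t^2-a\) for \(a>0\).

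Let \(n\le2\), and let \(E\) be the topological closure of \(F\) in \(R\). This is a subfield. Every positive element of \(R\) exceeds a positive element of \(F\), so i) and the continuity of the square root show that \(E\) is Euclidean. By Lemma 2.1 and density, there is no violating point in \(E^n\). The Euclidean case therefore gives a multiplier \(\xi\in E\).

If \(\xi\notin F\), then \(J(A,B)\ne\{\xi\}\) by Lemma 2.2, because \(N\le3\). As \(\xi\) is positive and is a limit of elements of \(F\) from both sides, \(J(A,B)\) contains a positive element of \(F\). □

Condition ii) is the same for degrees three and four. Indeed, suppose that real-rooted polynomials of degree at most three split. The resolvent cubic of an irreducible real-rooted quartic is real-rooted, so it splits. The splitting field of the quartic is then generated by square roots of positive elements, and so equals \(F\). Hence no such quartic exists.

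**Proof of Theorem 1.4.** Suppose that \(n\le2d\), or that \(d=3\) and \(n\le8\). Regularity, and being settled by a given construction, are expressed by first-order formulas in the coefficients of \(f,q\), uniformly over all real closed fields. If no finite list suffices over \(\mathbb R\), the compactness theorem gives a real closed field \(\Omega\) and a regular pair over \(\Omega\) that no construction of degree \(d\) settles.

Let \(F\subseteq\Omega\) be the set of results of all such constructions applied to this pair. It is an ordered field over which real-rooted polynomials of degree at most \(d\) split. The pair is regular over \(F\), as one sees by diagonalizing \(B\). By Theorem 1.3 and the remark on quartics, it has a violating point or a multiplier over \(F\). Concatenating finitely many constructions produces this certificate, a contradiction.

In the remaining cases put \(e=5\) if \(d=3\), and \(e=d+1\) otherwise. Then \(n\ge2e-1\), and the alternating group \(A_e\) is simple of order greater than \(d!\). By Hilbert's irreducibility theorem, the monic rational polynomials with Galois group \(S_e\) are dense among the monic real polynomials of degree \(e\). Choose one with \(e\) distinct positive roots, and apply Lemma 2.3 to its largest root \(\theta\).

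Consider a tower of extensions of \(\mathbb Q\) with steps of degree at most \(d\). The Galois group of its normal closure has a normal series whose quotients embed in powers of \(S_d\). Its composition factors therefore have order at most \(d!\), and \(S_e\) is not a quotient of it. So no such tower contains \(\theta\). □

**Corollary 4.1.** *The s-Lemma in \(n\) variables implies the s-Lemma in \(n+1\) variables over every ordered field if and only if \(n\) is odd or \(n=6\). There is a subfield of \(\mathbb R\), not containing \(\sqrt[3]2\), over which the s-Lemma holds for all \(n\).*

**Proof.** The implications follow from Theorem 1.3 and the remark on quartics. Let \(F_d\) be the smallest subfield of \(\mathbb R\) over which real-rooted polynomials of degree at most \(d\) split. The s-Lemma holds over \(F_d\) in \(2d\) variables. For \(d\ne3\) it fails in \(2d+1\) variables, by (1.1) when \(d=1\) and by Theorem 1.4 otherwise.

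The field \(\bigcup_dF_d\) satisfies i) and ii) for all \(n\), and it is a union of towers of real Galois extensions. The polynomial \(t^3-2\) stays irreducible along such a tower, since a Galois step containing one of its roots would contain all three. □

The s-Lemma is extended in [5] to real Hilbert spaces. If the dimension is unrestricted, no algebraic hypothesis can take the place of completeness.

**Theorem 4.2.** *The s-Lemma holds for regular pairs of quadratic functions on every vector space over an ordered field \(F\) if and only if \(F\cong\mathbb R\).*

**Proof.** Lemmas 2.1 and 3.2 do not use finite dimension, and \(\mathbb R\) has no gaps. This proves sufficiency. Every other ordered field has a gap \((L,U)\), and we may translate it so that \(0\in L\). On the space of finitely supported families \((x_c)_{c\in F}\), define \(f\) and \(q\) by
\[
f-rq=\sum_{a\in L}(r-a)x_a^2+\sum_{b\in U}(b-r)x_b^2 .
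\]
This pair is regular. Each \(x\) satisfies \(f(x)\ge rq(x)\) for some \(r>0\) near the gap, so \(f\) is copositive with \(q\). A multiplier would satisfy \(L\le\xi\le U\), and \(F\) has no such element. □
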